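# A high-dimensional theory for generalized SAVE: Bias and critical sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized sliced average variance estimator (GSAVE) was designed to recover more of the central class than generalized sliced inverse regression (GSIR). We ask what it actually gains. At the population level it is biased, and its advantage turns out to lie in sample size. For a sliced response, and a class of $N$ nonlinear functions with $N$ proportional to $n$, we find the exact limits of its leading eigenvalues and the phase transition of its predictors, with no model for the regression. When GSIR has no signal on the class, the best reweighting of GSAVE becomes informative at $n=N(1+1/\kappa)$, where $\kappa$ is determined by the heteroscedastic conditional variance operator. Data-driven weights attain this threshold. If the response depends on the absolute value of a generic polynomial of degree $\ell$ in $p$ normal variables, the threshold has order $p^\ell$. In contrast, no expansion in kernel sections correlates with the regression class until $n$ has order $p^{2\ell}$.

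## 1. Introduction

Nonlinear sufficient dimension reduction, as formulated by Lee, Li and Chiaromonte (2013; henceforth LLC), seeks the smallest $\sigma$-field $\mathcal G_{Y|X}\subseteq\sigma(X)$ given which $X$ and $Y$ are independent. The centered square-integrable $\mathcal G_{Y|X}$-measurable functions form the central class $\mathfrak S_{Y|X}$. LLC proposed two estimators. GSIR maximizes $\operatorname{var}E(f|Y)/\operatorname{var}f$, and targets the regression class $\mathfrak C_{Y|X}\subseteq\mathfrak S_{Y|X}$. GSAVE, which extends the method of Cook and Weisberg (1991), is built on the operator
$$S=E(V-V_{X|Y})^2,$$
where $\langle f,Vg\rangle=\operatorname{cov}(f,g)$ and $\langle f,V_{X|Y}(y)g\rangle=\operatorname{cov}(f,g\mid Y=y)$.

GSAVE was much the better method in LLC's simulations of variance models $Y=h(X)\varepsilon$. Yet the regression class already generates $\mathcal G_{Y|X}$, so at the population level GSIR misses no information. What, then, does GSAVE gain? The asymptotic theory of Li and Song (2017) and Choi, Tang and Li (2026) concerns GSIR, and we know of no limit theorem for GSAVE.

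Our answer is that GSAVE can need only the square root of the sample size required by GSIR, and that it achieves this by leaving the central class. Suppose it searches an $N$-dimensional class $\mathcal H$ on which GSIR has no signal. With optimally weighted slices, its critical sample size is
$$n=N\Big(1+\frac1\kappa\Big),\qquad \kappa=\sup_{f\in\mathcal H,\ \|f\|=1}E\langle f,(V-V_{X|Y})f\rangle^2. \tag{1}$$
This holds for every conditional law of the sliced response. It applies to polynomial kernels of any degree under all three predictor distributions considered by LLC.

Sharp transitions of this kind are known for spectral methods with *linear* features, when the response depends on a fixed number of linear indices. See Lu and Li (2020) and Mondelli and Montanari (2019) for one index, and Kovačević, Zhang and Mondelli (2025), Defilippis et al. (2025) and Krzakala, Mergny and Piccolo (2026) for several. Our formulas are closest in form to those for orthogonal designs [Dudeja et al. (2020)] and spiked Fisher matrices [Wang and Yao (2017)].

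The square-root gain over kernel regression is known, in order of magnitude, for single-index models [Damian et al. (2024)]. Tabanelli et al. (2026) and Wortsman-Zurich et al. (2026) apply response-weighted second moments to Hermite features, and study the order of the sample size for targets with random coefficients. We obtain exact constants for nonlinear features, and require neither an index model nor normal predictors.

The paper proceeds as follows. In Section 2 we show that $S$ is biased and identify the criterion that the GSAVE algorithm maximizes. In Section 3 we state our conditions on $\mathcal H$. In Section 4 we prove a uniform comparison between the sample and population criteria, and in Section 5 we show that it is sharp, which yields the limit theorems. Formula (1) is established in Section 6, and the separation between GSAVE and GSIR in Section 7. Section 8 discusses the scope of the results.

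## 2. GSAVE at the population and sample levels

Throughout, $Y$ takes values in $\{1,\ldots,H\}$, with $H\ge2$ fixed; a continuous response is first sliced. As in LLC, $L_2(P_X)$ consists of centered functions, so that $V$ is the identity. We write $\|\cdot\|$ for the $L_2$-norm and the operator norm, $\|\cdot\|_q$ for the $L_q$-norm, and $|\cdot|$ for the Euclidean norm.

The likelihood ratios $l_y(x)=P(Y=y|X=x)/P(Y=y)$ generate $\mathcal G_{Y|X}$, and the functions $l_y-1$ span $\mathfrak C_{Y|X}$. Theorem 7 of LLC states that $S$ has range in the central class if $\operatorname{var}(f|\mathcal G_{Y|X})$ is nonrandom for all $f\perp\mathfrak S_{Y|X}$.

**Proposition 1.** *This condition holds only if $\mathcal G_{Y|X}$ is trivial or $\mathfrak S_{Y|X}=L_2(P_X)$. In general,*
$$Sf=\Big[\sum_yP(Y=y)(l_y-1)^2\Big]f\qquad\text{for all }f\perp\mathfrak S_{Y|X}.$$
*In particular, if $P_{Y|X}\ne P_Y$ almost surely, then $\overline{\operatorname{ran}}\,S\supseteq\mathfrak S_{Y|X}^\perp$.*

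**Proof.** Let $f\perp\mathfrak S_{Y|X}$, and let $A\in\mathcal G_{Y|X}$ with $0<P(A)<1$. Then $f1_A\perp\mathfrak S_{Y|X}$, and its conditional variance vanishes off $A$. If this variance is nonrandom, then $f1_A=0$. The same applies to $A^c$, so $f=0$.

Next, $E(f|Y)=0$ gives $\operatorname{cov}(f,g|Y=y)=E(l_yfg)$. Hence $V_{X|Y}(y)f=l_yf$, which is again orthogonal to $\mathfrak S_{Y|X}$, and the formula follows. If the multiplier is positive, then $S$ is injective and self-adjoint on $\mathfrak S_{Y|X}^\perp$, so it has dense range there. □

We therefore turn to the algorithm. Let $E_n$ and $\operatorname{var}_n$ denote moments of an i.i.d. sample of size $n$, and let $\hat\pi_y$ be the slice proportions. Decompose the variance of $f$ into
$$w_0(f)=\operatorname{var}E(f|Y),\qquad w_y(f)=P(Y=y)\operatorname{var}(f|Y=y),\quad y\ge1.$$
Write $w(f)=(w_0(f),\ldots,w_H(f))$, and let $\hat w(f)$ be its sample version. For weights $a=(a_0,\ldots,a_H)$, put
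$$J_a(f)=\sum_{y=0}^Ha_y\hat w_y(f).$$

**Proposition 2.** *The sample GSAVE problem of LLC (Section 7.3), with Moore–Penrose inverses and a strictly positive definite kernel for $Y$, is to maximize $J_a(f)/\operatorname{var}_nf$, where*
$$a_0=1,\qquad a_y=1/\hat\pi_y-1. \tag{2}$$

**Proof.** Let $F=(f(X_i))_{i\le n}$, let $m_y$ be its slice means, and let $Q$ be the centering matrix. The objective of LLC is $\sum_y\hat\pi_y|(Q/n-\Lambda(y))F|^2$, where in the present case
$$(\Lambda(y)F)_i=1(Y_i=y)(F_i-m_y)/(n\hat\pi_y).$$
Expanding the square gives
$$n|(Q/n-\Lambda(y))F|^2=\operatorname{var}_nf+(1/\hat\pi_y-2)\operatorname{var}_n(f|Y=y).$$
Now average over $y$ and use $\operatorname{var}_nf=\sum_{y\ge0}\hat w_y(f)$. □

Thus GSAVE looks for functions that vary most in the rare slices. If the slices are equal, then $J_a=(H-1)\operatorname{var}_n-(H-2)\hat w_0$. In that case the algorithm ignores $Y$ when $H=2$, and *minimizes* the GSIR criterion when $H>2$. This suggests allowing other weights.

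**Definition 1.** Let $\mathcal H\subseteq L_2(P_X)$ have dimension $N$, and let $a_0\le\bar a=\max_{y\ge1}a_y$. *Weighted GSAVE* consists of the eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and eigenfunctions $\hat f_1,\hat f_2,\ldots$ of $J_a$ relative to $\operatorname{var}_n$ on $\mathcal H$, scaled so that $\|\hat f_k\|=1$.

## 3. Function classes and signal spaces

The law of $(X,Y)$ and the class $\mathcal H$ may change with $n$. Let $\phi=\phi(X)\in\mathbb R^N$ list an orthonormal basis of $\mathcal H$. We assume the following, with constants that do not depend on $n$.

- **(A)** For each $q$, $\|f\|_q\le C_q\|f\|$ for all $f\in\mathcal H$.
- **(B)** For some $\alpha\in(0,1]$ and each $q$, $\|\phi^{\mathsf T}A\phi-\operatorname{tr}A\|_q\le C_qN^{1-\alpha}\|A\|$ for all symmetric $A$.
- **(C)** $N/n\to c\in(0,1)$ and $P(Y=y)\to\pi_y>0$.

None of these restricts how $Y$ depends on $X$. We replace $P(Y=y)$ and $\hat\pi_y$ by $\pi_y$ without comment when the error is negligible.

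**Proposition 3.** *Suppose an invertible affine image of $X\in\mathbb R^p$ has independent components with infinite supports. Suppose also that $\|g\|_q\le C_{k,q}\|g\|_2$ for every polynomial $g$ of degree at most $k$ in one component, for all $k$ and $q$. Then, for fixed $\ell$, the centered polynomials of degree at most $\ell$ satisfy (A) and (B), and $N=\binom{p+\ell}{\ell}-1$.*

**Proof.** We may assume that $X$ itself has independent components. For $q\ge2$ and $E(\xi'|\xi)=0$, we have $\|\xi+\xi'\|_q^2\le\|\xi\|_q^2+(q-1)\|\xi'\|_q^2$ [Rio (2009)].

Expand a polynomial of degree at most $k$ as $f=f_0+\sum_{j\ge1}f_jP_j(X_p)$. Here the $P_j$ are the orthonormal polynomials of $X_p$, and the $f_j$ depend on the other components. The inequality above and Minkowski's inequality give
$$\|f\|_q^2\le\|f_0\|_q^2+(q-1)C_{k,q}^2\sum_{j\ge1}\|f_j\|_q^2.$$
For $j\ge1$, $f_j$ has smaller degree than $f$. Induction on $p$ therefore yields $\|f\|_q^2\le[(q-1)C_{k,q}^2]^{\deg f}\|f\|_2^2$. This proves (A) and reduces (B) to $q=2$.

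Take $\phi$ to be the product basis, and let $\Delta_j$ be its change when $X_j$ is resampled. The vector $\Delta_j$ is supported on $O(p^{\ell-1})$ coordinates, and each coordinate belongs to at most $\ell$ of these supports. By the Efron–Stein inequality,
$$\operatorname{var}(\phi^{\mathsf T}A\phi)\le2\sum_jE(\Delta_j^{\mathsf T}A\phi)^2\le2\ell\|A\|^2E\big(|\phi|^2\max_j|\Delta_j|^2\big).$$
By (A), the two factors inside the last expectation have $L_2$-norms $O(N)$ and $O(p^{1/2}p^{\ell-1})$. Hence (B) holds with $\alpha=1/(4\ell)$. □

This class corresponds to the kernel $(1+x^{\mathsf T}x')^\ell$. The proposition covers all nonsingular normal laws. It also covers the mixture $\frac12N(-1_p,I_p)+\frac12N(1_p,I_p)$ used by LLC, whose components become independent after a rotation.

Put $\pi=(0,\pi_1,\ldots,\pi_H)$. This is the limit of $w(f)$ for a unit function independent of $Y$. We call an estimated unit function $\hat f$ *uninformative* if $w(\hat f)\to\pi$ in probability. We call it *informative* if $|w(\hat f)-\pi|$ is bounded away from zero in probability. Both notions refer to the behavior of $\hat f$ on a new observation.

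**Definition 2.** A *signal space* is a nonrandom subspace $\mathcal K\subseteq\mathcal H$ of dimension $o(N)$ such that, for every $y$,
$$\Pi E(\phi|Y=y)=0,\qquad\big\|\Pi[E(\phi\phi^{\mathsf T}|Y=y)-I]\big\|\to0.$$
Here $\Pi$ is the matrix of the projection onto $\mathcal H\ominus\mathcal K$. We write $f=f^\parallel+f^\perp$, with $f^\parallel\in\mathcal K$ and $f^\perp\perp\mathcal K$.

**Lemma 1.** *A signal space exists, and it remains one when enlarged by $o(N)$ nonrandom functions. Uniformly over $f\in\mathcal H$,*
$$w(f)=w(f^\parallel)+\|f^\perp\|^2\pi+o(\|f\|^2). \tag{3}$$

**Proof.** Apply (B) with $A$ equal to the sign of the matrix $E(\phi\phi^{\mathsf T}|Y=y)-I$. This shows that the matrix has trace norm $O(N^{1-\alpha})$. Hence only $O(N^{1-\alpha/2})$ of its eigenvalues exceed $N^{-\alpha/2}$ in modulus. Let $\mathcal K$ be spanned by the corresponding eigenvectors and by $E(\phi|Y=y)$, over all $y$. The other assertions follow from Definition 2. □

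## 4. Comparison of sample and population criteria

We need a sharp upper bound for a sample second-moment matrix whose weights have both signs and depend on the features. Local laws for sample covariance matrices under concentration of quadratic forms appear in Fan et al. (2026), Ma and Misiakiewicz (2026) and arXiv:2612.24223. For our purpose a direct argument is available.

It uses the barrier potential of Batson, Spielman and Srivastava (2012), randomized as in Srivastava and Vershynin (2013). The regularizing shifts follow an idea of Chafaï and Tikhomirov (2018). To accommodate the weights, we move the barrier by a matrix.

**Lemma 2.** *Let $(b_i,\xi_i)$, $i\le n$, be i.i.d. copies of $(b,\xi)$, and fix $s>0$. Suppose that $b$ is uniformly bounded and that $sb$ is bounded above by a constant less than 1. Suppose that, for each $q$, all vectors $\theta$ and all symmetric $A$,*
$$\|\theta^{\mathsf T}\xi\|_q\le C_q|\theta|,\qquad\|\xi^{\mathsf T}A\xi-\operatorname{tr}A\|_q\le C_qn^{1-\alpha}\|A\|.$$
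*Put $T=b/(1-sb)$ and $\Sigma=E(T\xi\xi^{\mathsf T})$. Call a matrix $D$ admissible if $D\succ0$ and $\operatorname{tr}D^{-1}\le sn$. If $R$ is nonrandom and admissible, then for each $\eta>0$ the matrix*
$$R+\Sigma+\eta I-E_n(b\xi\xi^{\mathsf T})$$
*is admissible with probability $1-O(n^{-2})$.*

**Proof.** Let $\epsilon=n^{-\alpha/3}$. Call an admissible $D$ *regular* if the eigenvalues of $D^{-1}$ that exceed $\epsilon^{-2}$ sum to at most $n\epsilon$. In that case $\|D^{-1}\|\le n\epsilon$, because $n\epsilon^3\ge1$. If $D$ is not regular, adding $\epsilon^2I$ lowers $\operatorname{tr}D^{-1}$ by at least $n\epsilon/2$.

Start from $D=R$. At step $i$, first add $\epsilon^2I$ repeatedly until $D$ is regular. Then set
$$\Gamma=D^{-1},\qquad B=\Gamma^2/\operatorname{tr}\Gamma^2,\qquad\delta_i=T_i\xi_i^{\mathsf T}B\xi_i-\operatorname{tr}(B\Sigma),\qquad\Delta=\Sigma+(\delta_i+\eta/2)I,$$
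and replace $D$ by $D'=D+(\Delta-b_i\xi_i\xi_i^{\mathsf T})/n$.

For $A\succeq0$, the first moment condition gives $\|\xi^{\mathsf T}A\xi\|_q\le C_q'\operatorname{tr}A$. Splitting the spectrum of $\Gamma$ at $\epsilon^{-2}$, we obtain, conditionally on the past,
$$\|\xi_i^{\mathsf T}\Gamma\xi_i-\operatorname{tr}\Gamma\|_q=O(n^{1-\alpha}\epsilon^{-2}+n\epsilon)=O(n\epsilon).$$
By Markov's inequality with large $q$, the bounds
$$\xi_i^{\mathsf T}B\xi_i\le\epsilon^{-1/4},\qquad\xi_i^{\mathsf T}\Gamma\xi_i/n\le s+\epsilon^{1/2} \tag{4}$$
fail with probability $O(n^{-3})$. If they fail, stop the process and set all later $\delta_j$ to zero.

Suppose (4) holds. Then $\|\Delta\|=O(\epsilon^{-1/4})$ and $\|\Gamma\|\|\Delta\|/n=O(\epsilon^{3/4})$. Hence $\tilde\Gamma=(D+\Delta/n)^{-1}$ satisfies
$$0\prec\tilde\Gamma\preceq(1+O(\epsilon^{3/4}))\Gamma,\qquad\tilde\Gamma=(I+\Theta)\Gamma,\quad\|\Theta\|=O(\epsilon^{3/4}).$$
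In particular, $x=\xi_i^{\mathsf T}\tilde\Gamma\xi_i/n$ lies in $[0,s+O(\epsilon^{1/2})]$. So $1-b_ix$ is bounded below by a positive constant, and $D'\succ0$. The function $b/(1-bx)$ is nondecreasing in $x$ for either sign of $b$, so $b_i/(1-b_ix)\le T_i+O(\epsilon^{1/2})$. By the Sherman–Morrison formula,
$$\begin{aligned}\operatorname{tr}D'^{-1}-\operatorname{tr}\Gamma&=-\frac{\operatorname{tr}(\tilde\Gamma\Delta\Gamma)}n+\frac{b_i|\tilde\Gamma\xi_i|^2}{n(1-b_ix)}\\&\le\frac{\operatorname{tr}\Gamma^2}n\Big[-\operatorname{tr}(B\Delta)+T_i\xi_i^{\mathsf T}B\xi_i+O(\epsilon^{1/4})\Big].\end{aligned}$$
The bracket equals $-\eta/2+O(\epsilon^{1/4})$, which is negative for large $n$.

Thus the trace of the inverse never increases. There are consequently at most $2s/\epsilon$ regularizing shifts, of total size at most $2s\epsilon$. The $\delta_i$ are martingale differences with bounded fourth moments, so Burkholder's inequality gives $P(n^{-1}\sum\delta_i>\eta/4)=O(n^{-2})$. Outside the exceptional events, the final matrix is admissible and equals $R+\Sigma+tI-E_n(b\xi\xi^{\mathsf T})$ for some $t\le\eta$. Increasing $t$ preserves admissibility. □

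The resulting comparison has the Moreau-envelope form known for Gaussian features [Zhou et al. (2022)].

**Theorem 1.** *Assume (A)–(C). Fix a signal space, $s>0$, and numbers $b_0,\ldots,b_H<1/s$. Put $T_y=b_y/(1-sb_y)$. Then, uniformly over $f\in\mathcal H$,*
$$\sum_{y=0}^Hb_y\hat w_y(f)\le\sum_{y=0}^HT_yw_y(f)+\frac cs\|f^\perp\|^2+o_P(1)\|f\|^2. \tag{5}$$

**Proof.** Since $\hat w_y\ge0$, we may increase the $b_y$ by arbitrarily small amounts and so assume that they are nonzero.

Let $\xi$ consist of $\phi$ followed by the $H$ slice indicators. The added coordinates change $\xi^{\mathsf T}A\xi-\operatorname{tr}A$ by $O(\|A\|)$ in $L_q$, so Lemma 2 applies with $b=b_Y$. Take $R$ equal to $c/s+\eta$ on $\mathcal H\ominus\mathcal K$ and to $\eta$ on the remaining $o(n)$ dimensions. This matrix is admissible for large $n$. Hence, with probability tending to 1, for all $f\in\mathcal H$ and $d\in\mathbb R^H$,
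$$E_n[b_Y(f-d_Y)^2]\le E[T_Y(f-d_Y)^2]+\frac cs\|f^\perp\|^2+2\eta(\|f\|^2+|d|^2). \tag{6}$$
The special case $b\equiv1$, $s=1/2$, $d=0$ gives $E_nf^2\le C\|f\|^2$.

Let $m_y=E_n(f|Y=y)$ and $\mu_y=E(f|Y=y)$. Choose $d_y$ to satisfy the first of the following equations; the second is then an identity:
$$m_y-d_y=\frac{\mu_y-d_y}{1-sb_y},\qquad b_y(m_y-d_y)^2-T_y(\mu_y-d_y)^2=\frac{(m_y-\mu_y)^2}s. \tag{7}$$
We have $|d|\le C\|f\|$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, (6) becomes
$$\sum_{y\ge1}b_y\hat w_y(f)\le\sum_{y\ge1}T_yw_y(f)-\frac1s\sum_y\pi_y(m_y-\mu_y)^2+\frac cs\|f^\perp\|^2+o_P(1)\|f\|^2.$$
The $\mu_y$ have mean zero, so centering the $m_y$ can only decrease the sum of squares. Finally,
$$b_0m^2-(m-\mu)^2/s\le T_0\mu^2,\quad\text{with equality at }m=\mu/(1-sb_0). \tag{8}$$
Add $b_0\hat w_0(f)$ to both sides and apply (8) to the centered means. □

Taking all $b_y=-1$ and $s>c/(1-c)$ shows that, with probability tending to 1,
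$$C^{-1}\|f\|^2\le\operatorname{var}_nf\le E_nf^2\le C\|f\|^2\qquad\text{for all }f\in\mathcal H. \tag{9}$$
So Definition 1 is well posed. It also follows that the sections of the polynomial kernel at the data span $\mathcal H$ modulo constants.

## 5. Limits of the eigenvalues and predictors

### 5.1. The limiting operator

For $z>\bar a$, define an operator $W(z)$ on $\mathcal H$ by
$$\langle f,W(z)f\rangle=\sum_{y=0}^H\frac{w_y(f)}{z-a_y}.$$
In the notation of LLC, where $E_{X|Y}f=E(f|Y)$, this is the compression to $\mathcal H$ of
$$E\Big(\frac{V_{X|Y}}{z-a_Y}\Big)+\frac{E_{X|Y}^*E_{X|Y}}{z-a_0}.$$
For a probability vector $w$, put
$$G_w(z)=\sum_y\frac{w_y}{z-a_y},\qquad\chi_w(z)=z-\frac1{G_w(z)},\qquad G=G_\pi,\qquad\psi(z)=z-\frac{1-c}{G(z)}.$$
The numbers $r_y(z)=[(z-a_y)G(z)]^{-1}$ have mean 1 under $\pi$, and
$$\psi'=1-(1-c)\sum_y\pi_yr_y^2,\qquad\chi_w'=1-\frac{\sum_yw_yr_y^2}{(\sum_yw_yr_y)^2}\le0. \tag{10}$$

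Let $\bar\pi$ be the sum of the $\pi_y$ over slices with $a_y=\bar a$. By the Cauchy–Schwarz inequality, $\psi$ is convex, and strictly so unless $\bar\pi=1$. Its derivative runs from $1-(1-c)/\bar\pi$ to $c$. Define $\lambda_+=\inf_{z>\bar a}\psi(z)$.

We call the weights *nondegenerate* if $\bar\pi<1-c$. The infimum is then attained at a unique point $z_c>\bar a$. For $\lambda>\lambda_+$ we write $z(\lambda)$ for the root of $\psi(z)=\lambda$ in $(z_c,\infty)$. For degenerate weights, $\lambda_+=\bar a$. Indeed, when $\bar\pi>1-c$, many members of $\mathcal H$ vanish at all observations outside the slices of largest weight.

Fix $\lambda$ and $z>\max(\bar a,\lambda)$, and take $b_y=a_y-\lambda$ and $s=1/(z-\lambda)$. Then $sT_y=(z-\lambda)/(z-a_y)-1$. By (5) and (3), up to $o_P(1)\|f\|^2$,
$$\frac{J_a(f)-\lambda\operatorname{var}_nf}{z-\lambda}\le(z-\lambda)\langle f,W(z)f\rangle-\|f\|^2+c\|f^\perp\|^2 \tag{11}$$
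$$=\Big[(z-\lambda)\langle f^\parallel,W(z)f^\parallel\rangle-\|f^\parallel\|^2\Big]+G(z)[\psi(z)-\lambda]\|f^\perp\|^2. \tag{12}$$
The next lemma, proved by the usual leave-one-out method, shows that this bound is attained.

**Lemma 3.** *Assume (A)–(C), and let the weights be nondegenerate.*

1. *For each fixed $k$, $\hat\lambda_k\ge\lambda_+-o_P(1)$.*
2. *Let $\lambda>\lambda_+$ differ from every $a_y$, and put $z=z(\lambda)$. There is a random linear map $f_0\mapsto f$ from $\mathcal K$ to $\mathcal H$, with $f^\parallel=f_0$, such that for each bounded nonrandom sequence $f_0$,*
$$\frac{J_a(f)-\lambda\operatorname{var}_nf}{z-\lambda}=(z-\lambda)\langle f_0,W(z)f_0\rangle-\|f_0\|^2+o_P(1).$$

**Proof.** Fix any $\lambda>\lambda_+$, and put $z=z(\lambda)$, $s=1/(z-\lambda)$ and $b_i=a_{Y_i}-\lambda$. Let $\zeta$ list an orthonormal basis of $\mathcal H\ominus\mathcal K$, and set $D=-n^{-1}\sum_ib_i\zeta_i\zeta_i^{\mathsf T}$. Let $D_i$ and $D_{12}$ be the same sum with the indicated terms omitted.

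Choose $z'$ with $\max(z_c,\lambda)<z'<z$, and put $s'=1/(z'-\lambda)$. At $s'$, the matrix $\Sigma$ of Lemma 2 for the vectors $\zeta_i$ satisfies
$$s'\Sigma+cI=G(z')[\psi(z')-\lambda]I+o(1),$$
and the scalar on the right is negative. Apply that lemma with $R=(c/s'+\eta)I$ and small $\eta$, and take a union bound over the subsamples. With probability tending to 1, the matrices $D$, $D_{12}$ and all $D_i$ are bounded below by a fixed positive multiple of $I$. Moreover, $\hat s=\operatorname{tr}D^{-1}/n\le s'$.

Let $x_i=\zeta_i^{\mathsf T}D_i^{-1}\zeta_i/n$. The matrix $D^{-1}-D_i^{-1}$ has rank at most one and bounded norm, so (B) gives $\max_i|x_i-\hat s|=o_P(1)$. By the Sherman–Morrison formula,
$$c+o(1)=\frac{\operatorname{tr}(D^{-1}D)}n=-\frac1n\sum_i\frac{b_ix_i}{1-b_ix_i}.$$
Thus $\sum_y\pi_y/(1-\hat sb_y)\to1-c$. It follows that $\hat s$ stays away from zero and that $\psi(\lambda+1/\hat s)\to\lambda$. Since $\lambda+1/\hat s\ge z'>z_c$, we conclude that
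$$\max_i|x_i-s|=o_P(1). \tag{13}$$

*Proof of 1.* Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $E_n(a_Y\zeta\zeta^{\mathsf T})$ relative to $E_n(\zeta\zeta^{\mathsf T})$. Because $D\succ0$ with probability tending to 1 for each $\lambda>\lambda_+$, we have $\theta_1\le\lambda_++o_P(1)$. By (13),
$$\frac1n\sum_j\frac1{\lambda-\theta_j}=\frac1n\sum_i\frac{x_i}{1-b_ix_i}\to G(z(\lambda)).$$

Suppose that $P(\theta_{k+H}\le\lambda_+-\eta)$ does not tend to zero for some $\eta>0$. The first $k+H$ terms on the left are negligible, so $G(z(\lambda))$ would be Lipschitz on $(\lambda_+,\infty)$ with constant $\eta^{-2}$. But its derivative $G'(z)/\psi'(z)$ is unbounded as $z\downarrow z_c$. Hence $\theta_{k+H}\ge\lambda_+-o_P(1)$.

The span of the first $k+H$ eigenfunctions contains a $k$-dimensional space on which all sample slice means vanish. On that space, $J_a(f)/\operatorname{var}_nf=E_n(a_Yf^2)/E_nf^2\ge\theta_{k+H}$. This proves 1.

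*Proof of 2.* Put $\mu_y=E(f_0|Y=y)$ and $m_y=\mu_y/(1-sb_0)$, where $b_0=a_0-\lambda$. Define $d_y$ by (7), and set
$$U=f_0(X)-d_Y,\qquad\beta=D^{-1}E_n(bU\zeta),\qquad f=f_0+\beta^{\mathsf T}\zeta,\qquad F=U+\beta^{\mathsf T}\zeta.$$
Then $E_n(bF\zeta)=0$. Let $\beta_i$ and $\beta_{12}$ be the versions of $\beta$ with the indicated observations omitted. Subtracting their defining equations gives
$$F_i=\frac{U_i+\zeta_i^{\mathsf T}\beta_i}{1-b_ix_i},\qquad\beta_1-\beta_{12}=\frac{b_2(U_2+\zeta_2^{\mathsf T}\beta_{12})}nD_1^{-1}\zeta_2. \tag{14}$$

By (9) and the Cauchy–Schwarz inequality, all these coefficient vectors have norm at most a constant $C$, with probability tending to 1. Redefine each as zero when it is undefined or exceeds this bound. This preserves its independence of the omitted observations. By (14), $|\beta_1-\beta_{12}|=O_P(n^{-1/2})$, and therefore $E|\beta_1-\beta_{12}|^2\to0$.

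Let $\tau$ be $t(Y)$ or $t(Y)U$, with $t$ bounded. Definition 2 gives $|E(\tau\zeta)|\to0$. Put $e_i=[\tau_i\zeta_i-E(\tau\zeta)]^{\mathsf T}\beta_i$. By (A), $Ee_i^2=O(1)$. Also, $e_2$ has conditional mean zero given the observations other than the second. Consequently,
$$|Ee_1e_2|=\big|E\{[\tau_1\zeta_1-E(\tau\zeta)]^{\mathsf T}(\beta_1-\beta_{12})e_2\}\big|\le C(E|\beta_1-\beta_{12}|^2)^{1/2}\to0.$$
Thus $n^{-1}\sum_i\tau_i\zeta_i^{\mathsf T}\beta_i=o_P(1)$. Apply this with $\tau/(1-sb)$ in place of $\tau$, and use (13) and (14), to obtain
$$E_n(\tau F)=E[\tau U/(1-sb)]+o_P(1).$$

Taking $\tau$ to be a slice indicator shows that the sample slice means of $f$ are $m_y+o_P(1)$. Taking $\tau=bU$ gives
$$E_n[b_Y(f-d_Y)^2]=E_n(bUF)=E[T_Y(f_0-d_Y)^2]+o_P(1).$$
Now (7) and the equality case of (8) yield $\sum_{y\ge0}b_y\hat w_y(f)=\sum_{y\ge0}T_yw_y(f_0)+o_P(1)$. Multiplying by $s$ proves 2. □

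### 5.2. The phase transition

Assume that the $k$th largest eigenvalue of $W(z)$ converges to a limit $\gamma_k(z)$, for each $k$ and each $z>\bar a$. These eigenvalues are locally equicontinuous in $z$, so this can always be arranged along a subsequence. We call the index $k$ *supercritical* if
$$(1-c)\gamma_k(z_c)>G(z_c).$$

**Theorem 2.** *Assume (A)–(C), let the weights be nondegenerate, and fix $k$. If $k$ is not supercritical, then $\hat\lambda_k\to\lambda_+$ in probability. If $k$ is supercritical, then the equation*
$$(1-c)\gamma_k(z)=G(z)$$
*has a unique root $z_k>z_c$, and $\hat\lambda_k\to\psi(z_k)>\lambda_+$ in probability.*

**Proof.** By the Courant–Fischer theorem and (10), the function $\chi_k=z-1/\gamma_k$ is continuous and nonincreasing. The equation in the theorem reads $\chi_k=\psi$, and supercriticality means $\chi_k(z_c)>\psi(z_c)$. Since $\psi$ increases strictly to infinity on $[z_c,\infty)$, the root exists and is unique. If $k$ is not supercritical, put $z_k=z_c$. In both cases put $\lambda_k=\psi(z_k)$, so that $\chi_k(z_k)\le\lambda_k<z_k$.

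For the upper bound, take $z=z_k$ and $\lambda\in(\lambda_k,z_k)$ in (12). Consider those $f$ for which $f^\parallel$ is orthogonal to the first $k-1$ eigenfunctions of $W(z_k)$. For them, (12) is at most
$$\gamma_k(z_k)[\chi_k(z_k)-\lambda]\|f^\parallel\|^2+G(z_k)(\lambda_k-\lambda)\|f^\perp\|^2+o(1)\|f\|^2.$$
Both coefficients are negative, and these $f$ form a space of codimension at most $k-1$. So $P(\hat\lambda_k\le\lambda)\to1$.

For the lower bound, part 1 of Lemma 3 leaves only the supercritical case. Take $\lambda\in(\lambda_+,\lambda_k)$ different from the weights. Then $z=z(\lambda)<z_k$, so $\chi_k(z)\ge\lambda_k>\lambda$; that is, $(z-\lambda)\gamma_k(z)>1$. Enlarge $\mathcal K$ to contain the first $k$ eigenfunctions of $W(z)$. By part 2 of Lemma 3 and polarization, $J_a-\lambda\operatorname{var}_n$ is positive definite on the $k$-dimensional image of their span, with probability tending to 1. Hence $P(\hat\lambda_k>\lambda)\to1$. □

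**Theorem 3.** *Under the conditions of Theorem 2:*

1. *If $(1-c)\gamma_1(z_c)<G(z_c)$, then each $\hat f_k$ with $k$ fixed is uninformative, and $\langle\hat f_k,u\rangle\to0$ in probability for every nonrandom sequence of unit functions $u$.*
2. *If $k$ is supercritical, then $\hat f_k$ is informative.*
3. *Suppose 1 is supercritical and $\gamma_1(z_1)>\gamma_2(z_1)$. Let $u$ be the leading unit eigenfunction of $W(z_1)$, and suppose $w(u)\to w$. Then, in probability,*
$$\langle\hat f_1,u\rangle^2\to\frac{(1-c)\psi'(z_1)}{(1-c)\psi'(z_1)-\chi_w'(z_1)}. \tag{15}$$

**Proof.** For 1, apply (11)–(12) to $\hat f_k$ with $z=z_c$ and $\lambda=\lambda_+$. The left-hand side is $o_P(1)$ by Theorem 2. The right-hand side is at most
$$[(1-c)\gamma_1(z_c)/G(z_c)-1]\|\hat f_k^\parallel\|^2+o_P(1).$$
Thus $\|\hat f_k^\parallel\|\to0$ for every signal space. Use (3), and enlarge $\mathcal K$ by the projection of $u$ onto $\mathcal H$.

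For 2, fix $\lambda\in(\lambda_+,z_c)$. By (11), uniformly over unit $f$,
$$J_a(f)\ge\lambda\operatorname{var}_nf\quad\Longrightarrow\quad G_{w(f)}(z_c)\ge\frac{z_c-\lambda_+}{z_c-\lambda}\,G_\pi(z_c)-o_P(1). \tag{16}$$
The ratio exceeds 1, which keeps $w(f)$ away from $\pi$. Apply this with $\lambda<\psi(z_k)$.

For 3, assume $u\in\mathcal K$, and put $t=\langle\hat f_1,u\rangle$ and $\lambda=\psi(z_1)$. At $z=z_1$ we have $z-\lambda=1/\gamma_1(z_1)$. So (12) and the eigenvalue gap give $\|\hat f_1^\parallel-tu\|=o_P(1)$. For each fixed $z$ near $z_1$, (12) then gives
$$t^2G_w(z)[\chi_w(z)-\lambda]+(1-t^2)G(z)[\psi(z)-\lambda]\ge-o_P(1).$$
Both brackets vanish at $z_1$. Take $z=z_1\pm\delta$, and let $n\to\infty$ and then $\delta\to0$. Since $G_w(z_1)=G(z_1)/(1-c)$, we obtain
$$t^2\chi_w'(z_1)+(1-t^2)(1-c)\psi'(z_1)=o_P(1).$$
As $\psi'(z_1)>0\ge\chi_w'(z_1)$, this is (15). □

Changing the weights by $o_P(1)$ changes $J_a/\operatorname{var}_n$ uniformly by $o_P(1)$, and the last proof uses $\hat f_k$ only through the value of this ratio. Both theorems therefore apply to GSAVE itself, with the limits of the weights (2), provided the rarest slices have total probability less than $1-c$.

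## 6. The critical sample size

Suppose now that GSIR has no signal on $\mathcal H$, in the sense that
$$\sup_{f\in\mathcal H,\ \|f\|=1}\operatorname{var}E(f|Y)\to0. \tag{17}$$
Suppose also that the supremum in (1) converges, and denote its limit by $\kappa$. Put $\rho=c/(1-c)$. The inequality $\rho<\kappa$ says that $\lim n/N>1+1/\kappa$.

The best weights depend on the unknown regression, but they can be chosen from the data. Let $\hat\lambda_+(a)$ be $\lambda_+$ computed with $\hat\pi_y$ and $N/n$. *Adaptive GSAVE* maximizes $\hat\lambda_1(a)-\hat\lambda_+(a)$ over $a\in\{0\}\times[0,1]^H$, and returns the corresponding $\hat f_1$.

**Theorem 4.** *Assume (A)–(C) and (17).*

1. *If $\rho>\kappa$, the leading predictor is uninformative for all nondegenerate weights.*
2. *If $\rho<\kappa$, adaptive GSAVE is informative.*

**Proof.** It suffices to show that every subsequence has a further subsequence along which the assertion holds. We may therefore assume that all required limits exist.

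For a unit $f$, put $v_y=\operatorname{var}(f|Y=y)$. By (17), uniformly in $f$,
$$\frac{\langle f,W(z)f\rangle}{G(z)}=1+\sum_y\pi_y[r_y(z)-1](v_y-1)+o(1). \tag{18}$$
By (10), $z_c$ is characterized by $\sum_y\pi_y[r_y(z_c)-1]^2=\rho$. The Cauchy–Schwarz inequality gives $\gamma_1(z_c)/G(z_c)\le1+\sqrt{\rho\kappa}$. If $\rho>\kappa$, this is less than $1+\rho=1/(1-c)$, and Theorem 3 proves 1.

For 2, choose unit functions whose conditional variances converge to numbers $v_y\ge0$ with $\sum\pi_yv_y=1$ and $\sum\pi_y(v_y-1)^2=\kappa$. Put
$$r_y=1+\sqrt{\rho/\kappa}\,(v_y-1)>0,\qquad a_y=-1/r_y,\qquad a_0=\min_{y\ge1}a_y.$$
Then $G(0)=1$ and $\psi'(0)=0$, so the weights are nondegenerate with $z_c=0$. By (18), $\gamma_1(0)\ge1+\sqrt{\rho\kappa}>1+\rho$, so the index 1 is supercritical. An increasing affine map carries these weights into $\{0\}\times[0,1]^H$, and it acts on $\hat\lambda_1$ and $\lambda_+$ in the same way.

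The quantities $J_a(f)/\operatorname{var}_nf$, $\lambda_+(a)$ and $\hat\lambda_+(a)$ are nondecreasing in $a$ and commute with the addition of a constant. They are therefore 1-Lipschitz in the maximum norm. In particular, the pointwise convergence of $\hat\lambda_+$ to $\lambda_+$ is uniform on the cube.

By Theorem 2, the maximized difference exceeds some $2\eta>0$ with probability tending to 1. Fix a finite $\eta/4$-net of the cube. With probability tending to 1, the adaptive predictor $\hat f$ then satisfies
$$J_{a'}(\hat f)\ge[\lambda_+(a')+\eta]\operatorname{var}_n\hat f$$
at some point $a'$ of the net. This $a'$ is nondegenerate, because otherwise $J_{a'}\le\lambda_+(a')\operatorname{var}_n$. Applying (16) at each of the finitely many nondegenerate net points completes the proof. □

## 7. Beyond unbiasedness: Polynomial predictors

We now compare the two estimators in a family that contains sliced variance models. Let $X\sim N(0,I_p)$, and let $\mathcal H$ be the centered polynomials of degree at most $\ell$, so that $N\sim p^\ell/\ell!$. Let $h$ be a unit element of the $\ell$th Wiener chaos, the span of the Hermite polynomials of total degree $\ell$. Assume
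$$P(Y=y|X)=g_y(h(X)),\qquad Eh^4\to3, \tag{19}$$
where the $g_y$ are fixed even functions with finitely many discontinuities. Slicing $|h(X)\varepsilon|$, with $\varepsilon$ an independent normal error, gives an example. We show below that a randomly chosen $h$ satisfies the moment condition.

For a standard normal $Z$, put
$$\pi_y=Eg_y(Z)>0,\qquad v_y=E[Z^2g_y(Z)]/\pi_y.$$
Write $h=I_\ell(u)$, the multiple Wiener integral of a symmetric tensor $u$. Let $h_k=I_{k\ell}(u^{\otimes k})$, and let $\mathrm{He}_k$ be the monic Hermite polynomials.

We use the fourth moment theorem of Nualart and Peccati (2005). Always $Eh^4\ge3$. The condition $Eh^4\to3$ is equivalent to convergence of $h$ to $Z$ in law, and also to $\|u\otimes_ju\|\to0$ for all $0<j<\ell$, where $\otimes_j$ contracts $j$ indices.

**Lemma 4.** *Under (19), $\|\mathrm{He}_k(h)-h_k\|\to0$ for each $k$. Moreover, uniformly over unit $f\in\mathcal H$,*
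$$E(f|Y=y)=o(1),\qquad\operatorname{var}(f|Y=y)=1+(v_y-1)\langle f,h\rangle^2+o(1). \tag{20}$$

**Proof.** Viewed as a $p^j\times p^{\ell-j}$ matrix, $u$ has squared operator norm at most $\|u\otimes_ju\|$. The product formula for multiple integrals expresses products and joint moments as sums over pairings of indices belonging to different factors. By this operator bound and the Cauchy–Schwarz inequality, a term is negligible whenever a copy of $u$ shares some, but not all, of its indices with one other tensor.

The surviving terms of $hh_k$ give $hh_k=h_{k+1}+kh_{k-1}+o(1)$ in $L_2$. This is the Hermite recursion. The first claim follows by induction, using the equivalence of moments for polynomials of bounded degree.

For $k\ge2$ we have $E(h_kf)=0$, and for $k\ge3$ we have $E(h_kf^2)=0$, by comparing degrees. In a surviving term of $E(h_2f^2)$, each copy of $u$ exhausts one factor $f$. Hence $E(h_2f^2)=2\langle f,h\rangle^2+o(1)$.

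Let $g_y^K$ be the Hermite expansion of $g_y$ truncated at degree $K$. Convergence in law and bounded moments give
$$\|g_y(h)-g_y^K(h)\|\to\|g_y(Z)-g_y^K(Z)\|, \tag{21}$$
and the limit tends to zero as $K\to\infty$. The expansion contains only even terms, and its coefficients of degrees 0 and 2 are $\pi_y$ and $\pi_y(v_y-1)/2$. Since $\|f^2\|$ is bounded by (A), (20) follows. □

**Corollary 1.** *Assume (C) and (19). Then Theorem 4 applies with $\kappa=\sum_y\pi_y(v_y-1)^2$. If $\rho<\kappa$, the squared correlation of the adaptive predictor with $h$ is bounded away from zero in probability.*

*Suppose further that $H=2$, $\pi_1<\min(1/2,1-c)$ and $v_1>1$. Then the original GSAVE satisfies, in probability,*
$$\operatorname{corr}^2(\hat f_1,h)\to\begin{cases}0,&\rho>\kappa,\\[4pt]\dfrac{\kappa-\rho}{\kappa-\rho+\rho v_1v_2},&\rho<\kappa.\end{cases}$$

**Proof.** The first assertions follow from (20) and Theorem 4. Put $w=(0,\pi_1v_1,\ldots,\pi_Hv_H)$. By (20), in operator norm,
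$$W=GI+(G_w-G)\,h\otimes h+o(1).$$

In the binary case $a_1>a_2$, so $r_y(z)=1+t(v_y-1)$ for some $t=t(z)>0$. Hence $\gamma_1/G=1+t\kappa$ and $\gamma_2=G$, and the leading eigenfunction of $W$ is $\pm h+o(1)$. At $z_c$ we have $t^2\kappa=\rho$. The index 1 is therefore supercritical exactly when $\rho<\kappa$, and in that case $t(z_1)=\rho/\kappa$.

For a two-point law, $\kappa=(v_1-1)(1-v_2)$ and $\sum\pi_y(v_y-1)^3=\kappa(v_1+v_2-2)$. Substituting into (10), with $t=\rho/\kappa$, gives
$$\psi'(z_1)=c(1-t),\qquad-\chi_w'(z_1)=c(1-c)tv_1v_2.$$
Now apply Theorem 3. □

For example, if $Y$ records whether $|h(X)|$ exceeds $1.645$, then $\kappa\approx1.28$, and GSAVE begins to recover $h$ at $n\approx1.78N$. The limiting correlation tends to 1 as $c\to0$.

The function recovered is $h$, although the central $\sigma$-field is contained in $\sigma(|h|)$. The next theorem shows that this bias is essential. Its second part is a dimension argument of the kind used by Kamath, Montasser and Srebro (2020). Here $n$ is no longer proportional to $N$.

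**Theorem 5.** *Let $h$ be uniform on the unit sphere of the $\ell$th chaos, independently of $X_1,\ldots,X_n$, and let $P(Y=y|X,h)=g_y(h(X))$. Compute all population quantities conditionally on $h$. As $p\to\infty$, $Eh^4\to3$ in probability, and the following hold.*

1. *If $n=o(p^\ell)$, then $\operatorname{corr}(\hat f,h)\to0$ in probability for every estimator $\hat f$.*
2. *If $\mathcal V\subseteq L_2(P_X)$ has dimension $o(p^{2\ell})$ and depends on the data only through $X_1,\ldots,X_n$, then*
$$\sup_{f\in\mathcal V}\frac{\operatorname{var}E(f|Y)}{\operatorname{var}f}\to0\quad\text{in probability}.$$

**Proof.** Write $h=\theta^{\mathsf T}\phi_\ell$, where $\phi_\ell$ is an orthonormal basis of the chaos, of length $M\sim N$. The average of $Eh^4$ over $\theta$ is $3E|\phi_\ell|^4/[M(M+2)]$, which tends to 3 by (B). Since $Eh^4\ge3$, the first claim follows. By the subsequence criterion, Lemma 4 and (21) hold in probability.

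For 1, condition on the predictors and on any randomization. The estimator then has at most $H^n$ possible values. Concentration on the sphere gives
$$P[\operatorname{corr}^2(\hat f,h)\ge\eta]\le2H^ne^{-M\eta/2}\to0.$$

For 2, let $P_{\mathcal V}$ be the projection onto $\mathcal V$. We have $\operatorname{var}E(f|Y)=\sum_y\langle f,g_y(h)\rangle^2/P(Y=y)$. By Lemma 4 and (21), it suffices to show that $\|P_{\mathcal V}h_k\|\to0$ for each $k\ge2$.

Write $h_k=L\theta^{\otimes k}$, where $L$ is a nonrandom linear map whose norm is bounded in terms of $k$ and $\ell$. Let $\Omega$ be the second-moment matrix of $\theta^{\otimes k}$. If $\theta'$ is an independent copy of $\theta$, its Frobenius norm satisfies $\|\Omega\|_F^2=E(\theta^{\mathsf T}\theta')^{2k}=O(M^{-k})$. As $\mathcal V$ is independent of $\theta$,
$$E_\theta\|P_{\mathcal V}h_k\|^2=\operatorname{tr}(L^*P_{\mathcal V}L\Omega)\le\|L\|^2(\dim\mathcal V)^{1/2}\|\Omega\|_F\to0.\qquad\square$$

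Take $\mathcal V$ to be the span of the centered kernel sections at the data. If $n=o(p^{2\ell})$, then every GSIR predictor is asymptotically orthogonal to the regression class, whatever kernel and regularization are used. The same holds if the kernel is selected from a list of bounded length.

When $Y$ is a function of $|h(X)|$, the regression class equals the central class. Then no member of $\mathcal V$ is even approximately unbiased. Nevertheless, by Corollary 1, a sample of order $p^\ell$ suffices for GSAVE to find a member that correlates with $h$. By part 1 of Theorem 5, this order is optimal.

## 8. Concluding remarks

The heteroscedastic conditional variance operator was introduced to enlarge the estimable part of the central class. Proposition 1 shows that it does not do so without bias. Theorems 2–4 give it a different role: it determines the limit of GSAVE and, through $\kappa$, the sample size at which second moments begin to reveal a regression that first moments miss. In the models of Section 7, GSIR must approximate an even function of $h$, which requires degree $2\ell$. GSAVE needs to represent only $h$, because its criterion supplies the square.

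Our limit theorems concern a fixed number of slices and the Moore–Penrose form of the algorithm, on classes satisfying (A) and (B). They do not cover the ridge-regularized version with an unsliced response that LLC simulated. The constant in (1) is optimal among the estimators of Definition 1 with nondegenerate weights; among all estimators, we have established only the optimality of its order in the models of Section 7.
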